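# A Short Convergence Proof for Incomplete Alternating Projections on Inconsistent Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ALACCIM algorithm of Scolnik, Echebest, Guardarucci and Vacchino computes a least squares solution of $Ax=b$ by incomplete projections onto the solution set of the augmented system $Ax-r=b$. We give a short, self-contained proof of all eight assertions of their convergence theorem. A single inner product shows that the error of an iterate is at most a constant times its distance from the next exact projection. Convergence then follows at once from the descent estimate, and the remaining assertions need no separate estimates. The proof uses only Pythagoras' theorem, the Cauchy–Schwarz inequality and basic linear algebra. It also shows that, in exact arithmetic and for a matrix of any rank, the outer iterates converge linearly to the least squares solution nearest the starting point.

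**Key words.** Projected Aggregation Methods, Incomplete Projections, Least Squares, Error Bound.

## 1 Introduction

Image reconstruction from projections leads to large sparse systems

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

which usually have no solution. Scolnik, Echebest, Guardarucci and Vacchino [10] proposed to minimize $\|Ax-b\|$ by alternating projections between two affine subspaces of $\mathbb R^{n+m}$. One projection is trivial. The other is approximated by their simultaneous projection method ACCIM [9], stopped by a relative error test. Their main result, Lemma 3 of [10], lists eight properties of this algorithm, called ALACCIM. The last is convergence to the least squares solution when $\operatorname{rank}(A)=n$. The method was later extended to oblique projections [11] and to rank-deficient problems [8].

The proof in [10] relies on the convergence theory of ACCIM from [9]. It obtains a descent estimate, shows in turn that several auxiliary sequences tend to zero, and finishes with a theorem of Ortega and Rheinboldt [7].

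In this paper we pass directly from the descent estimate to convergence, by means of a one-line error bound. The statements about the auxiliary sequences then become immediate. No result of [7, 9, 10] is assumed.

The identity (2.2) and the descent estimate are due to the authors of [9, 10], and we prove both again. Combining descent with an error bound is a standard principle, see Luo and Tseng [6]. ALACCIM can also be read as an inexact proximal point method. Linear rates for proximal steps of fixed relative accuracy appear in Frostig, Ge, Kakade and Sidford [3] and in Lee and Wright [5]. The latter, who refer to Bonettini et al. [1] for the accuracy criterion, note that a lower bound on the optimal value of the subproblem can certify it. The quantity $\mathcal S_j$ plays that role below. The contribution here is the short route to the theorem of [10].

Section 2 describes ACCIM and the property of it that the proof needs. Section 3 presents ALACCIM and proves the theorem. Section 4 compares the two proofs.

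## 2 The ACCIM algorithm

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal R(M)$ for the range of a matrix $M$, and $M^\dagger$ for its pseudoinverse. Arithmetic is exact throughout.

Let $By=b$ be a consistent system with $m$ nonzero rows $B_i$ and solution set $\mathcal P$. Given weights $w_i\ge0$, put $D=\operatorname{diag}(w_i/\|B_i\|^2)$. In matrix form, the method of [9, 10] reads as follows.

**Algorithm 1** *(ACCIM)*

- **Initialization:** Choose $y^0$.
- **Iterative Step:** Compute $d^j=B^TD(b-By^j)$. Let $\tilde d^j$ be the component of $d^j$ orthogonal to $\tilde d^{j-1}$, with $\tilde d^0=d^0$. Set $y^{j+1}=y^j+\lambda_j\tilde d^j$, where $\lambda_j$ minimizes the distance from $y^{j+1}$ to a solution $p\in\mathcal P$. That is,

$$\langle p-y^{j+1},\tilde d^j\rangle=0. \tag{2.1}$$

### 2.1 Properties of the inner iterates

**Lemma 1** *Let $\mathcal S_j=\sum_{i=1}^j\|y^i-y^{i-1}\|^2$. For every $j\geq0$ we have $y^j-y^0\in\mathcal R(B^T)$ and*

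$$\|p-y^0\|^2=\|p-y^j\|^2+\mathcal S_j\qquad\text{for all } p\in\mathcal P. \tag{2.2}$$

**Proof.** By induction every $\tilde d^i$ lies in $\mathcal R(B^T)$, which gives the first claim. Two points of $\mathcal P$ differ by a vector of $\ker B=\mathcal R(B^T)^\perp$, so (2.1) holds for all $p\in\mathcal P$. Hence $\|p-y^{i-1}\|^2=\|p-y^i\|^2+\|y^i-y^{i-1}\|^2$. Sum over $i=1,\dots,j$. □

The next lemma is not used in the convergence proof. It only guarantees that the inner loop of ALACCIM stops. Its proof is the classical conjugate gradient induction [2, 4].

**Lemma 2** *If all weights are positive, then $y^j\in\mathcal P$ for some $j\le m$.*

**Proof.** Fix $p\in\mathcal P$ and put $e^j=p-y^j$ and $H=B^TDB$, so that $d^j=He^j$. Let $V_j=\operatorname{span}\{d^i:i<j\}=\operatorname{span}\{\tilde d^i:i<j\}$. We claim that if $y^0,\dots,y^{j-1}\notin\mathcal P$, then the steps $\lambda_i\tilde d^i$, $i<j$, are nonzero and pairwise orthogonal, and $e^j\perp V_j$.

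This is vacuous for $j=0$. Suppose it holds for $j$ and that $y^0,\dots,y^j\notin\mathcal P$. For $i\le j-2$ we have $H\tilde d^i=(d^i-d^{i+1})/\lambda_i\in V_j$, so $\langle d^j,\tilde d^i\rangle=\langle e^j,H\tilde d^i\rangle=0$. The definition of $\tilde d^j$ now gives $\tilde d^j\perp V_j$. The new step is nonzero because

$$\lambda_j\|\tilde d^j\|^2=\langle e^j,\tilde d^j\rangle=\langle e^j,d^j\rangle=(b-By^j)^TD(b-By^j)>0 .$$

Finally, $e^{j+1}=e^j-\lambda_j\tilde d^j$ is orthogonal to $V_j$ and, by (2.1), to $\tilde d^j$. This proves the claim. The lemma follows because $\mathcal R(B^T)$ cannot contain $m+1$ nonzero orthogonal vectors. □

## 3 Inconsistent case

Let $A$ and $b$ in (1.1) be arbitrary. Given a starting point $x^0$, put

$$r^0=Ax^0-b,\qquad x^*=x^0-A^\dagger r^0,\qquad r^*=Ax^*-b=(I-AA^\dagger)r^0 .$$

Then $x^*-x^0\in\mathcal R(A^T)$ and $A^Tr^*=0$, so

$$\|Ax-b\|^2=\|r^*\|^2+\|A(x-x^*)\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{3.1}$$

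Thus the least squares solutions form the set $x^*+\ker A$, and they all have residual $r^*$. The one nearest $x^0$ is $x^*$, and it is the only one when $\operatorname{rank}(A)=n$.

### 3.1 The incomplete alternating scheme

From now on $B=[A,\,-I_m]$. The two affine subspaces are

$$\mathcal P=\{(x,r):Ax-r=b\},\qquad \mathcal Q=\{(x,0):x\in\mathbb R^n\}.$$

Put $p^*=(x^*,r^*)$ and $q^*=(x^*,0)$. By (3.1), this pair minimizes $\|p-q\|$ over $\mathcal P\times\mathcal Q$, and it is the only such pair when $\operatorname{rank}(A)=n$. Let $p_{min}(q)$ denote the orthogonal projection of $q$ onto $\mathcal P$. The following is Algorithm 4 of [10].

**Algorithm 2** *(ALACCIM)*

- **Initialization:** Choose $x^0$ and $0<\gamma<1$. Set $p^0=(x^0,r^0)$ and $q^0=(x^0,0)$.
- **Iterative Step:** Given $p^k=(x^k,r^k)\in\mathcal P$ and $q^k=(x^k,0)$, run Algorithm 1 on $By=b$ from $y^0=q^k$. Stop at an iterate $y^j=(z^j,\mu^j)$ whose residual $s^j=Az^j-\mu^j-b$ satisfies

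$$\|s^j\|^2\le\gamma\,(\|r^k\|^2-\mathcal S_j). \tag{3.2}$$

  Set $p^{k+1}=(z^j,\mu^j+s^j)\in\mathcal P$ and $q^{k+1}=(z^j,0)$.

**Remark 1** By (2.2) with $p=p^k$, the right side of (3.2) equals $\gamma\|p^k-y^j\|^2$. So (3.2) is the same as the "practical condition" (3.11) of [10], and it holds whenever $y^j\in\mathcal P$. For positive weights, Lemma 2 therefore shows that the test is met within $m$ inner steps.

### 3.2 Convergence

Items (i)–(viii) below are Lemma 3 of [10], where (viii) is stated for $\operatorname{rank}(A)=n$. Item (ix) is a by-product.

**Theorem 1** *Let $A$ have any rank, and let $\{p^k\}=\{(x^k,r^k)\}$ and $\{q^k\}$ be generated by Algorithm 2. Then:*

*(i) $\|r^{k+1}\|^2\le\|r^k\|^2-(1-\gamma)\|p^k-p_{min}(q^k)\|^2$.*

*(ii) $\{\|r^k\|\}$ is nonincreasing, bounded below by $\|r^*\|$, and convergent.*

*(iii) $\|p^k-p_{min}(q^k)\|\to0$.*

*(iv) $\|p^{k+1}-p_{min}(q^k)\|\to0$.*

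*(v) $\|p^{k+1}-p^k\|\to0$.*

*(vi) $\|q^{k+1}-q^k\|\to0$.*

*(vii) $\|A^Tr^k\|\to0$.*

*(viii) $p^k\to p^*$ and $q^k\to q^*$.*

*Moreover, with $\kappa=1+\|A^\dagger\|^2$ and $\rho=1-(1-\gamma)/\kappa<1$,*

*(ix) $\|r^{k+1}-r^*\|^2\le\rho\,\|r^k-r^*\|^2$ and $\|p^k-p^*\|^2\le\kappa\rho^k\|r^0-r^*\|^2$.*

**Proof.** Write $\hat p^k=p_{min}(q^k)$. Note that $p^k-q^k=(0,r^k)$, and that $\hat p^k-q^k$ is orthogonal to the difference of any two points of $\mathcal P$.

*Descent.* By (2.2) with $p=p^{k+1}$, followed by (3.2),

$$\|r^{k+1}\|^2\le\|p^{k+1}-q^k\|^2=\|s^j\|^2+\mathcal S_j\le\gamma\|r^k\|^2+(1-\gamma)\mathcal S_j .$$

By (2.2) with $p=\hat p^k$, we have $\mathcal S_j\le\|\hat p^k-q^k\|^2=\|r^k\|^2-\|p^k-\hat p^k\|^2$. This proves (i). Item (ii) follows from (i) and (3.1), and (iii) follows from (i) and (ii).

*Error bound.* By Lemma 1, $x^{k+1}-x^k$ is the first block of a vector $B^Tu=(A^Tu,-u)$. So $x^k-x^*$ stays in $\mathcal R(A^T)$, and therefore $x^k-x^*=A^\dagger(r^k-r^*)$. Since $r^*$ is orthogonal to $r^k-r^*=A(x^k-x^*)$, we obtain

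$$\frac1\kappa\|p^k-p^*\|^2\le\|r^k-r^*\|^2=\langle p^k-q^k,\,p^k-p^*\rangle=\langle p^k-\hat p^k,\,p^k-p^*\rangle. \tag{3.3}$$

The Cauchy–Schwarz inequality gives

$$\|p^k-p^*\|\le\kappa\,\|p^k-\hat p^k\|. \tag{3.4}$$

*Limits.* By (iii) and (3.4), both $p^k$ and $\hat p^k$ tend to $p^*$. In particular $q^k\to q^*$ and $A^Tr^k\to A^Tr^*=0$. This proves (iv)–(viii), and with them the theorem of [10].

*Rate.* Together, (3.3) and (3.4) give $\|r^k-r^*\|^2\le\kappa\|p^k-\hat p^k\|^2$. Insert this in (i) and subtract $\|r^*\|^2$ from both sides. By (3.1), the result is the first inequality of (ix). Iterating it and applying the inequality in (3.3) gives the second. □

**Remark 2** The proof uses ACCIM only through Lemma 1, which does not depend on the weights. It therefore covers the variant ALACCAV of [10]. Lemma 1 also holds, by the same argument, whenever each inner step is an orthogonal projection onto an affine subspace containing $\mathcal P$. Thus Theorem 1 applies with unrelaxed Kaczmarz or block Kaczmarz inner steps, for every run in which each inner loop meets (3.2).

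## 4 Comparison and conclusions

Table 4.1 compares the argument with the proof in [10]. The extensions [8, 11] are cited for the results announced in their abstracts, and their proofs were not examined.

| Step | Proof in [10] | Present proof |
|---|---|---|
| Inner iteration | Identity (2.2) and convergence to the nearest solution, quoted from [9] | Lemma 1, proved directly |
| (i)–(iii) | Descent estimate, using an orthogonal decomposition of the inner iterate about the exact projection | The same estimate, using $\mathcal S_j\le\operatorname{dist}(q^k,\mathcal P)^2$ |
| (iv)–(vii) | A second estimate from the stopping test, then an argument for each item | Immediate from convergence |
| (viii) | The preceding items, full column rank and Theorem 14.1.4 of [7] | The one-line bound (3.3), for any rank |

Table 4.1: Ingredients of the two proofs

The stopping test enters only once, to show that the squared residual falls by at least $(1-\gamma)\|p^k-p_{min}(q^k)\|^2$. By (3.4), this same distance controls the whole error. These two facts give the full theorem of [10], together with a linear rate and without the rank hypothesis.
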